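# The best stopband attenuation of long power-complementary windows with fixed DFT length

Claude

*Autonomous unpublished manuscript*

## Overview

Repp's method for measuring a transfer function together with the output noise spectrum [1] needs a window of length $NM$, where $M$ is the DFT length. The window must be power complementary, and its spectrum must vanish at the nonzero DFT frequencies. Repp's window has both properties and is also a short Fourier series. We ask how much stopband attenuation each of these three properties costs.

Let $M\ge2$ and a stopband edge between $\pi/M$ and $\pi$ be fixed, and let $N\to\infty$. We determine the smallest peak sidelobe and the smallest leakage of a power-complementary window up to a factor $1+o(1)$, for every continuous positive weight. The required zeros do not change these asymptotics if they lie in the stopband. The proof shows that the $M$-th band problem is asymptotically a half-band problem with the same number of free coefficients.

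For $M\ge3$ and the stopband edge $2\pi/M$ we then compare exponential rates. A short Fourier series does not reduce the optimal rate. Repp's construction falls slightly short of it for every choice of base window. As $M$ grows, the rates tend to 27.3 dB per unit of $N$ for the Dolph–Chebyshev window, 13.6 dB for the best power-complementary window, and 6.0 dB for Repp's window.

## 1 Introduction

Noise that a window passes in its stopband biases the measured spectrum. Section 6.4 of [1] shows that the windows usually chosen to minimize this bias violate the conditions of the measurement method. This raises the question of how good a window can be when it does satisfy them.

### 1.1 The requirements on the window and their price

Let $F=NM$. For a real window $f(0),\dots,f(F-1)$ put $\hat f(\Omega)=\sum_k f(k)e^{-ik\Omega}$ and $D=|\hat f|^2/M^2$. The three properties are equations (2.20), (2.27) and (6.15) of [1]:

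$$\sum_{\mu=0}^{M-1}D(\Omega+2\pi\mu/M)=1\quad\text{for all }\Omega,\tag{1.1}$$

$$\hat f(0)=M,\qquad \hat f(2\pi\mu/M)=0\quad(\mu=1,\dots,M-1),\tag{1.2}$$

$$\hat f(2\pi\nu/F)=0\quad(\nu=N,\dots,F-N).\tag{1.3}$$

We call any real even trigonometric polynomial $D$ of degree below $F$ that satisfies (1.1) an *$M$-th band response*. By the Fejér–Riesz theorem, the nonnegative ones are exactly those that come from windows.

Fix an edge $\Omega_s\in(\pi/M,\pi)$ and a continuous weight $V>0$ on $[\Omega_s,\pi]$. The *peak* and the *leakage* are

$$P=\max_{[\Omega_s,\pi]}V|D|,\qquad L=\frac M\pi\int_{\Omega_s}^{\pi}VD\,d\Omega .$$

For $V=1$, $L$ is the fraction of the window's energy in the stopband. If $V$ is the noise spectrum, $L$ is the stopband's contribution to the expected periodogram at frequency zero. A power of $\sin(\Omega/2)$ as weight gives the power-law mask discussed in [1].

The answer is expressed in the quantities

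$$m=N(M-1),\quad \beta=\frac{M-1}{M},\quad \ell=\pi-\Omega_s,\quad \tau=\frac{\ell}{2\beta},\quad r=\tan^2\frac\tau2,\quad b=\frac{r^m}{\sqrt{\pi m(1-r^2)}} .$$

Put $t=\pi-\Omega$ and parametrize the stopband $|t|\le\ell$ by

$$\sin\frac{t}{2\beta}=\sin\tau\,\cos\frac\varphi2,\qquad 0\le\varphi\le2\pi .$$

Then $V$ becomes an even periodic function of $\varphi$. For such functions define

$$\mathcal G(V)=\exp\int_0^{2\pi}\ln V\;\omega_r\,\frac{d\varphi}{2\pi},\qquad \omega_r=\frac{1-r^2}{|1-re^{i\varphi}|^2}.$$

**Result 1.** *Let $M\ge2$, $\Omega_s$ and $V$ be fixed as above, and let $N\to\infty$.*

*(a) Over all $M$-th band responses, $\inf P\sim\mathcal G(V)\,b$.*

*(b) Over all windows satisfying (1.1),*

$$\inf P\sim2\,\mathcal G(V)\,b,\qquad \inf L\sim(M-1)\sqrt r\,(1-r)\,\mathcal G(V)\,b .$$

*(c) If $\Omega_s\le2\pi/M$, both formulas in (b) also hold over the windows satisfying (1.1) and (1.2).*

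Repp obtains $D$ from a real base window $g$ of length at most $F$ by the superposition

$$D(\Omega)=\frac1Z\sum_{\nu=-(N-1)/2}^{(N-1)/2}\bigl|\hat g(\Omega-2\pi\nu/F)\bigr|^2,\qquad Z=F\sum_kg(k)^2 .\tag{1.4}$$

This satisfies (1.1) for every $g\ne0$. One base window is used in [1], and further ones in [2]. We call $-\lim N^{-1}\ln\inf P$ the *rate* of a class of windows.

**Result 2.** *Let $M\ge3$ be fixed, $\Omega_s=2\pi/M$ and $V=1$. Put*

$$\gamma_M=2(M-1)\operatorname{artanh}\sin\frac{\pi}{2(M-1)} .$$

*(a) The windows satisfying (1.1) have rate $\gamma_M$. So do those satisfying all of (1.1)–(1.3).*

*(b) The windows given by (1.4) have rate $\gamma_{M+1}<\gamma_M$. An explicit base window attains this rate and gives (1.2) and (1.3) as well.*

*(c) The window of [1] has rate $2\int_0^1\ln\bigl(2\cos\frac{\pi u}{2M}\bigr)du<\ln4$.*

### 1.2 Structure of the paper

Without (1.1), the peak was minimized by Dolph [3] and the leakage by Slepian [4]. Numerical designs under (1.1) are found in [5–8]. Shen and Strang [9] treat the asymptotics of equiripple lowpass filters without that constraint. Chen and Zhang [11] recently found the sharp exponent for sampling kernels with a flat passband.

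The closest earlier result is Theorem 1 of Eremenko and Yuditskii [10] on polynomial approximation of $\operatorname{sgn}x$. It is Result 1(a) for $M=2$ and $V=1$. We know of no such asymptotic formula for any $M\ge3$.

Chapter 2 compares the frequencies of an $M$-th band response with those of a stretched half-band response. Exchanging one set of frequencies for another by a rational multiplier is a standard device for nonharmonic Fourier series [13]. The point here is that the exchange is accurate enough to preserve the constant and the nonnegativity.

Chapter 3 constructs the windows. It uses Bernstein–Szegő polynomials [12], the lifting of a stopband by its ripple [14], and orthogonal transformations of polyphase components [15]. Chapter 4 proves the matching lower bounds. Chapter 5 proves Result 2, where the explicit base window is a truncated Chebyshev pattern in the spirit of Taylor [16]. Three auxiliary estimates are proved in the appendix.

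### 1.3 Conventions and symbols

All limits refer to $N\to\infty$. Constants $K$ and implied constants do not depend on $N$. Estimates on intervals are uniform. We write $T_n$ for the Chebyshev polynomial and

$$\mathcal K_n(\psi)=\frac{\sin^2(n\psi/2)}{n\sin^2(\psi/2)}=1+2\sum_{j=1}^{n-1}\Bigl(1-\frac jn\Bigr)\cos j\psi$$

for the Fejér kernel.

## 2 The half-band model

This chapter introduces the coordinates and the two kernels used in both halves of the proof.

### 2.1 Coordinates

Put $w=e^{i\varphi}$ and $x=\cos(t/2\beta)$. Since $\sin^2\tau=4r/(1+r)^2$, we have

$$x^2=\frac{(1-rw)(1-r/w)}{(1+r)^2},\qquad |t'(\varphi)|=\beta\sqrt r\,\frac{|1-w|}{|1-rw|}\le\beta\sin\tau .\tag{2.1}$$

The function $t(\varphi)$ is smooth and decreases from $\ell$ to $-\ell$. Its derivative vanishes at both ends. Poisson's formula gives

$$\mathcal G(\omega_r)=\frac1{1-r^2},\qquad \mathcal G(|t'|)=\frac{\beta\sqrt r}{1+r}.\tag{2.2}$$

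### 2.2 The two frequency sets

As a function of $t$, an $M$-th band response has constant term $1/M$. Its other frequencies lie in the first of the sets

$$\Lambda=\{k\in\mathbb Z:\ |k|<F,\ M\nmid k\},\qquad \Lambda_\circ=\{\pm(j-\tfrac12)/\beta:\ 1\le j\le m\}.$$

Both sets have $2m$ elements and lie in $(-F,F)$. The even exponential sums with frequencies in $\Lambda_\circ$ are the functions $xp(x^2)$ with $\deg p<m$. We call $\frac12-xp(x^2)$ a *half-band response*.

Let $\Pi$ and $\Pi_\circ$ be the monic polynomials with zero sets $\Lambda$ and $\Lambda_\circ$. Write

$$R(s)=\frac{\Pi_\circ(s)}{\Pi(s)}=1+\sum_{\lambda\in\Lambda}\frac{\rho_\lambda}{s-\lambda},\qquad \kappa(v)=i\sum_{\lambda\in\Lambda}\rho_\lambda e^{i\lambda v}.$$

Define $\kappa^*$ in the same way from $1/R$, with frequencies in $\Lambda_\circ$. Both kernels are real and odd. Appendix A.1 shows that

$$R(0)\to\frac2M,\qquad |\kappa(v)|\le K(\ln m+m|v|^3)\quad(|v|\le\pi).\tag{2.3}$$

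Appendix A.2 proves the following estimate for both kernels. Let $j\ne0$ be a fixed integer, let $a$ be bounded in $C^2[0,2\pi]$, and let $|t_0|\le\pi$. Suppose that at each of the limits $\varphi_1,\varphi_2\in[0,2\pi]$ either $a=0$ or $t(\varphi)=t_0$. Then

$$\int_{\varphi_1}^{\varphi_2}\kappa\bigl(t_0-t(\varphi)\bigr)\,a(\varphi)\,e^{ijm\varphi}\,d\varphi=O(1/m).\tag{2.4}$$

## 3 Construction of the window

We build a half-band response, transfer it to $\Lambda$, make it nonnegative, and insert the zeros (1.2). Fix $0<\varepsilon<1$ and a continuous, positive, even function $W(\varphi)$ with $\mathcal G(W)=1$. This function prescribes the sidelobe envelope and is chosen in Section 3.4.

### 3.1 Step 1: A half-band response

By Appendix A.3 there is a real polynomial $B$ without zeros in $|w|\le1$ such that $B(r)=1$ and $\bigl||B|-W\bigr|\le\varepsilon$ on the unit circle. Put $A(w)=(1-rw)B(w)$. For $m>\deg A$, the formula

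$$q(x^2)=w^{-m}A(w)+w^mA(1/w)$$

defines, through (2.1), a polynomial $q$ of degree $m$.

As $w$ runs through $(0,1]$, $x^2$ increases from $-\infty$ to $\cos^2\tau$ and passes zero at $w=r$. On this interval $A$ is positive and bounded away from zero. The function $w^{2m}A(1/w)$ is bounded there. It is positive near $w=1$ and tends to zero uniformly away from that point. For large $m$, therefore,

$$K^{-1}w^{-m}\le q(x^2)\le Kw^{-m}\qquad(0<w\le1).\tag{3.1}$$

For $x>0$ define

$$C=q(x^2)J(x),\qquad J(x)=\frac1\pi\int_0^\infty\frac{x\,dv}{(x^2+v^2)\,q(-v^2)} .$$

This is a half-band response, because

$$\frac12-C=\frac x\pi\int_0^\infty\frac{q(-v^2)-q(x^2)}{x^2+v^2}\,\frac{dv}{q(-v^2)}$$

has the form $xp(x^2)$ with $\deg p<m$.

**The stopband.** The value $x^2=-v^2$ corresponds to $w=re^{-\eta}$ with

$$(1+r)^2v^2=(1-r^2e^{-\eta})(e^\eta-1).$$

Thus $e^\eta\ge1+v^2$, and $\eta\sim v^2(1+r)/(1-r)$ as $v\to0$. Substitute $v=z/\sqrt m$ and apply dominated convergence. The measure $dv/(\pi q(-v^2))$ concentrates at $0$, and its mass is asymptotic to

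$$\frac{r^m}{2\pi A(r)}\sqrt{\frac{\pi(1-r)}{m(1+r)}}=\frac{b}{2(1+r)} .$$

On $[\cos\tau,1]$, therefore, $J/b\to1/(2(1+r)x)$, and each derivative of $J/b$ stays bounded. Since $(1+r)x=|1-rw|$, we obtain

$$C=b\bigl(|B|\cos\psi+o(1)\bigr),\qquad\psi=m\varphi-\arg A(w)\qquad(|t|\le\ell).\tag{3.2}$$

**The transition band.** For $\ell\le u\le t\le\pi\beta$ we claim that

$$0<C(u)\le Ke^{-m(t-u)^2/2\pi}\,C(t),\qquad C(t)\le\tfrac12+o(1).\tag{3.3}$$

Here $w=e^{-\xi(t)}\in[r,1]$, where $\sin(t/2\beta)=\sin\tau\cosh(\xi/2)$. Differentiation gives

$$\xi'(t)=\frac{\cos(t/2\beta)}{\beta\sqrt{\sin^2(t/2\beta)-\sin^2\tau}}\ge\frac{\pi\beta-t}{\pi}.$$

Hence $\xi(t)-\xi(u)\ge(t-u)^2/2\pi$. Next write

$$J(x)=\frac1\pi\int_0^\infty\frac{dz}{(1+z^2)\,q(-x^2z^2)} .$$

By (3.1), $J(x_1)\le KJ(x_2)$ whenever $x_1\ge x_2\ge0$. Together with (3.1), these two bounds give the first claim.

For large $m$, the function $w^{-m}A(w)$ decreases on $(0,1]$, while $w^mA(1/w)$ is bounded. Therefore $q(x^2)\le r^{-m}A(r)+K$ and $q(-v^2)\ge r^{-m}A(r)-K$. This gives the second claim.

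### 3.2 Step 2: Transfer to $M$ bands

Define

$$D_1(t)=C(t)+\frac12\int_{-\ell}^t\kappa(t-u)C(u)\,du+\frac12\int_{\ell}^t\kappa(t-u)C(u)\,du .$$

This function is real and even. For any lower limit $u_0$, the function $y=i\int_{u_0}^te^{i\lambda(t-u)}C(u)\,du$ satisfies $(-i\partial_t-\lambda)y=C$. The partial fraction expansion of $R$ therefore gives

$$\Pi(-i\partial_t)D_1=\Pi_\circ(-i\partial_t)C=\tfrac12\Pi_\circ(0).$$

So $D_1$ has constant term $R(0)/2$, and its other frequencies lie in $\Lambda$. After multiplication by $2/(MR(0))$, which tends to $1$, it is an $M$-th band response.

For the parts of the integrals that lie in the stopband, substitute $u=t(\varphi)$. They become $b$ times integrals of type (2.4), with $j=\mp1$ and $a=A(w^{\pm1})J|t'|/b$. This amplitude vanishes at both band edges, so these parts are $O(b/m)$.

For $\ell\le t\le\pi\beta$, (2.3) and (3.3) bound the remaining part by

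$$KC(t)\int_0^\pi(\ln m+mv^3)\,e^{-mv^2/2\pi}\,dv=o(1)\,C(t).$$

Consequently

$$D_1=C+o(b)\quad(|t|\le\ell),\qquad D_1=(1+o(1))\,C+o(b)\quad(\ell\le t\le\pi\beta).\tag{3.4}$$

### 3.3 Step 3: Nonnegativity

By Appendix A.3 there is a fixed real even trigonometric polynomial $E$, with no frequency divisible by $M$, such that $W+2\varepsilon\le E\le W+3\varepsilon$ on the stopband. Put $D_2=D_1+bE$. We show that $D_2\ge0$ for large $N$.

* **Stopband.** By (3.2) and (3.4), $0\le D_2\le b\,(W(1+\cos\psi)+5\varepsilon)$.
* **Transition band.** There is a fixed $\eta>0$ with $E\ge\varepsilon$ on $[\ell,\ell+\eta]$, so $D_2>0$ there. On $[\ell+\eta,\pi\beta]$, (3.3) and $C(\ell)\sim bB(1)$ give $C/b\to\infty$, so again $D_2>0$.
* **The range $0\le\Omega\le\pi/M$.** The $M$ values $D_2(\Omega+2\pi\mu/M)$ sum to $MR(0)/2\to1$. The value with $\mu=M-1$ is at most $\frac12+o(1)$. Those with $1\le\mu\le M-2$ lie at $|t|\le\pi\beta-\pi/M$, so they tend to zero by (3.2)–(3.4). Hence $D_2(\Omega)\ge\frac12-o(1)$.

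Normalization and spectral factorization now give a window satisfying (1.1) and

$$D\le b\,\bigl(W(1+\cos\psi)+6\varepsilon\bigr)\qquad(|t|\le\ell).\tag{3.5}$$

### 3.4 Choice of the envelope

For the peak take $W=\mathcal G(V)/V$ and let $\varepsilon\to0$ after $N\to\infty$. The normalized $D_1$ gives the upper bound in Result 1(a), and (3.5) gives the bound for $P$ in Result 1(b).

For the leakage fix $\eta>0$ and take

$$W=\frac{c_\eta\,\omega_r}{V\max(|t'|,\eta)},\qquad c_\eta=\mathcal G\Bigl(\frac{V\max(|t'|,\eta)}{\omega_r}\Bigr).$$

We have $L=\frac M{2\pi}\int_0^{2\pi}VD|t'|\,d\varphi$. By (3.5) and the Riemann–Lebesgue lemma,

$$L\le Mb\,(c_\eta+O(\varepsilon)+o(1)).$$

By (2.2), $c_\eta\to\beta\sqrt r(1-r)\mathcal G(V)$ as $\eta\to0$. This proves the bound for $L$.

### 3.5 Step 4: The zeros at the DFT frequencies

Let $\Omega_s\le2\pi/M$, so that all nonzero DFT frequencies lie in the closed stopband. In this step $K$ is independent of $\varepsilon$.

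Choose a continuous even function $\chi$ with values in $[\varepsilon,1]$ that equals $\varepsilon$ at these frequencies and satisfies $\mathcal G(\chi)\ge1/(1+\varepsilon)$. Replace $W$ by $W\chi/\mathcal G(\chi)$. The bounds of Section 3.4 persist, and now

$$D(2\pi\mu/M)\le K\varepsilon b\qquad(\mu=1,\dots,M-1).$$

Choose the sign of $f$ so that $\hat f(0)>0$. By (1.1), $\hat f(0)=M+O(\varepsilon b)$.

Cut $f$ into blocks $\mathbf f_0,\dots,\mathbf f_{N-1}\in\mathbb R^M$ and put $\mathbf u(\Omega)=\sum_n\mathbf f_ne^{-inM\Omega}$. Then $\hat f=\sum_{j=0}^{M-1}e^{-ij\Omega}u_j$. Condition (1.1) says that $|\mathbf u(\Omega)|^2=M$ for all $\Omega$. Condition (1.2) says that $\mathbf u(0)=(1,\dots,1)$.

By Parseval's identity, $\mathbf u(0)$ is within $K\sqrt{\varepsilon b}$ of $(1,\dots,1)$. The two vectors have equal length. Hence a rotation $Q$ with $\|Q-I\|\le K\sqrt{\varepsilon b}$ maps the first to the second.

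Apply $Q$ to every block. This preserves the length and (1.1), establishes (1.2), and changes $\hat f$ by at most $K\sqrt{\varepsilon b}$. On the stopband, $D$ changes by at most $K\sqrt\varepsilon\,b$. Letting $\varepsilon\to0$ proves the upper bounds in Result 1(c).

## 4 The lower bounds

We construct a measure on the stopband against which every $M$-th band response has the same integral. As before, we start with the half-band model.

### 4.1 A measure for the half-band model

Let $U_0$ be $V\omega_r$ or $V|t'|$, and fix $0<\varepsilon<1$. Put $U_1=\min(U_0,\,c|1-w|^2)$, with $c$ so large that $\mathcal G(U_1)\ge(1-\varepsilon)\mathcal G(U_0)$.

The function $U_1|1-rw|/|1-w|^2$ is continuous and positive. Apply Appendix A.3 to it, call the resulting polynomial $B$, and put $H=(1-w)^2B$. Then

$$U:=\frac{|H|}{|1-rw|}\le e^\varepsilon U_0,\qquad H(r)=(1-r^2)\,\mathcal G(U_1).$$

In this chapter define $\psi$ by $e^{i\psi}=-w^{m+1}B/|B|$. Let $h(\psi)=2\sum_{j=1}^{n}h_j\cos j\psi$ be a fixed real polynomial.

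Put $B_1=-wB$. For $2\le j\le n$, choose real Laurent polynomials $B_j$ that approximate $|B|(-wB/|B|)^j$ uniformly on the circle. If the approximations are close enough, then

$$S:=2\operatorname{Re}\sum_{j=1}^nh_jw^{jm}|1-w|^2B_j=|H|\,\bigl(h(\psi)+\vartheta\bigr),\qquad|\vartheta|\le\varepsilon .$$

The first term of the sum is $h_1w^mH$. The others have frequencies at least $2m-O(1)$. For large $m$, therefore, $S$ has no frequency of modulus below $m$.

Let $\sigma$ be the image under $t(\varphi)$ of the measure

$$\frac{S}{|1-rw|}\,\frac{d\varphi}{2\pi}=U\,(h(\psi)+\vartheta)\,\frac{d\varphi}{2\pi}.$$

It is even. By (2.1) it annihilates every $xp(x^2)$ with $\deg p<m$. Thus $\hat\sigma(s)=\int e^{-ist}d\sigma$ vanishes on $\Lambda_\circ$.

To find its mass, put $a_j=4^{-j}\binom{2j}j$. The $k$-th Fourier coefficient of $|1-rw|^{-1}$ is

$$r^k\sum_{j\ge0}a_{k+j}a_jr^{2j}\sim\frac{r^k}{\sqrt{\pi k(1-r^2)}}\qquad(k\to\infty),$$

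by dominated convergence. Hence

$$\hat\sigma(0)=\bigl(2h_1H(r)+o(1)\bigr)\,b .$$

### 4.2 Transfer to $M$ bands

Define

$$d\sigma^*=d\sigma+e(t)\,dt,\qquad e(t)=\int_{[-\ell,t]}\kappa^*(t-u)\,d\sigma(u).$$

For $\lambda\in\Lambda_\circ$, the function $i\int_{[-\ell,t]}e^{i\lambda(t-u)}d\sigma(u)$ is supported in $[-\ell,\ell]$, because $\hat\sigma(\lambda)=0$. Its Fourier transform is $\hat\sigma(s)/(s-\lambda)$.

It follows that $\sigma^*$ is supported in the stopband and that $\hat\sigma^*=\Pi\cdot(\hat\sigma/\Pi_\circ)$. The second factor is entire, so $\hat\sigma^*$ vanishes on $\Lambda$. Every $M$-th band response therefore satisfies

$$\int D\,d\sigma^*=\frac{\hat\sigma(0)}{MR(0)}=\bigl(h_1(1-r^2)\,\mathcal G(U_1)+o(1)\bigr)\,b .\tag{4.1}$$

The amplitudes in $\sigma$ are smooth and vanish at $\varphi=2\pi$. Estimate (2.4) for $\kappa^*$ thus gives $e(t)=O(1/m)$.

### 4.3 Evaluation

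In each of the following cases $h_1=1-1/n$. Averages of functions of $\psi$ are evaluated by the Riemann–Lebesgue lemma.

* **Peak, arbitrary sign.** Take $U_0=V\omega_r$ and $h=\frac12(\mathcal K_n(\psi)-\mathcal K_n(\psi+\pi))$. Since $|h|\le\frac12(\mathcal K_n(\psi)+\mathcal K_n(\psi+\pi))$, the left side of (4.1) is at most $P\,(e^\varepsilon(1+\varepsilon)+o(1))$.
* **Peak, $D\ge0$.** With the same choices, only the bound $h\le\frac12\mathcal K_n(\psi)$ is needed. The left side is at most $P\,(e^\varepsilon(\frac12+\varepsilon)+o(1))$.
* **Leakage, $D\ge0$.** Take $U_0=V|t'|$ and $h=1-\mathcal K_n(\psi+\pi)\le1$. The left side is at most $(L/M)(e^\varepsilon(1+\varepsilon)+o(1))$.

By (2.2), $(1-r^2)\mathcal G(U_0)$ equals $\mathcal G(V)$ in the first two cases and $\beta\sqrt r(1-r)\mathcal G(V)$ in the third. Let $N\to\infty$, then $\varepsilon\to0$ and $n\to\infty$. This gives all the lower bounds and completes the proof of Result 1.

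## 5 Comparison of window sequences

Now let $M\ge3$, $\Omega_s=2\pi/M$ and $V=1$. We treat the unconstrained optimum, short Fourier series, superpositions, and Repp's window in turn.

### 5.1 Windows with and without power complementarity

Chebyshev's extremal property gives, for every real window of length $F$,

$$\max_\Omega|\hat f|^2\le T_{2F-2}\bigl(1/\cos(\theta/2)\bigr)\max_{[\theta,\pi]}|\hat f|^2\qquad(0<\theta<\pi).\tag{5.1}$$

Dolph's window gives equality. Under the normalization $D(0)=1$ alone, the rate is therefore $2M\operatorname{artanh}\sin(\pi/M)$.

Under (1.1), with or without (1.2), Result 1 gives the rate $-(M-1)\ln r=\gamma_M$. Since $\gamma_M/\pi$ is the mean of $\sec$ over $[0,\pi/(2M-2)]$, the sequence $\gamma_M$ decreases strictly to $\pi$.

### 5.2 Short Fourier series

Let $D$ come from a window satisfying (1.1) and (1.2), with peak $P$. We impose (1.3) at a polynomial cost.

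Put $\theta_\nu=2\pi\nu/F$ and $\mathcal K=\mathcal K_F/F$. Call the $\theta_\nu$ with $N\le\nu\le F-N$ the *stop nodes*. For each of them define

$$X_\nu(\Omega)=\bigl(D(\theta_\nu)+D'(\theta_\nu)\sin(\Omega-\theta_\nu)\bigr)\,\mathcal K(\Omega-\theta_\nu).$$

This matches $D$ to first order at $\theta_\nu$ and has double zeros at all other nodes. Let $\nu'\in\{0,\dots,N-1\}$ be congruent to $\nu$ modulo $N$. Let $X$ be the even part of

$$\sum_{\nu=N}^{F-N}\bigl(X_\nu(\Omega)-X_\nu(\Omega+\theta_\nu-\theta_{\nu'})\bigr).$$

Each shift is a multiple of $2\pi/M$, so $X$ has no frequency divisible by $M$. In particular its degree is below $F$. Thus $D-X$ is an $M$-th band response with double zeros at the stop nodes.

Markov's inequality in the variable $\cos\Omega$ gives $|D'|\le KF^2P$ and $|D''|\le KF^4P$ on the stopband. Hence $|X|\le KF^3P$ everywhere. Bernstein's inequality then gives $|X''|\le KF^5P$.

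To restore nonnegativity, use

$$D_0=\sum_{|\nu|<N}(1-|\nu|/N)\,\mathcal K(\Omega-\theta_\nu).$$

This is a nonnegative $M$-th band response, because all $F$ translates of $\mathcal K$ sum to $1$ and the weights in each class modulo $N$ sum to $1$. It vanishes at the stop nodes. Let $d$ be the distance from $\Omega$ to the nearest node.

* If that node is not a stop node, then $D_0\ge4/(\pi^2N)$ and $D-X\ge-KF^3P$.
* If it is a stop node, then $D_0\ge\mathcal K(\Omega)\ge d^2/\pi^2$ and $D-X\ge-KF^5Pd^2$. For $\Omega$ in the stopband, the last bound is Taylor's formula. Otherwise the node is $\pm2\pi/M$, where $X$ has a double zero by (1.2), and we use $D\ge0$.

With $\eta=KF^5P$ for a sufficiently large $K$, the response $(D-X+\eta D_0)/(1+\eta)$ is therefore nonnegative. Its peak is $O(F^5P)$. Its spectral factor, with a suitable sign, satisfies (1.1)–(1.3). This proves Result 2(a).

### 5.3 Superposition with an arbitrary base window

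Put $\theta_*=\pi(N+1)/F$. Taking one term of (1.4), or all of them, gives

$$\frac1Z\max_{[\theta_*,\pi]}|\hat g|^2\le P\le\frac NZ\max_{[\theta_*,\pi]}|\hat g|^2 .\tag{5.2}$$

Since $Z\le F\max|\hat g|^2$, inequality (5.1) yields $1/P\le F\,T_{2F-2}(1/\cos(\theta_*/2))$. The rate is therefore at most

$$2M\operatorname{artanh}\sin\frac{\pi}{2M}=\gamma_{M+1}.$$

To attain it, start from

$$\hat g_0(\Omega)=e^{-i(F-1)\Omega/2}\,T_{F-1}\Bigl(\frac{\cos(\Omega/2)}{\cos(\theta_*/2)}\Bigr).$$

Consider the $F$ nodes $2\pi\nu/F$ with $\nu\in(N-1)/2+\mathbb Z$. Let $\hat g$ equal $\hat g_0$ at the $N$ nodes with $|\nu|\le(N-1)/2$, and let it vanish at the others. Then (1.4) vanishes at the stop nodes, which gives (1.3) and, with a suitable sign, (1.2).

At the discarded nodes $|\hat g_0|\le1$. Parseval's identity and the Cauchy–Schwarz inequality give $|\hat g-\hat g_0|\le\sqrt F$ everywhere. Also, $Z$ is the sum of $|\hat g|^2$ over the nodes, and one node lies within $\pi/F$ of zero. Hence

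$$P\le N(1+\sqrt F)^2\;T_{F-1}\Bigl(\frac{\cos(\pi/2F)}{\cos(\theta_*/2)}\Bigr)^{-2}.$$

This has rate $\gamma_{M+1}$ and proves Result 2(b).

### 5.4 Repp's window

By equation (6.39) of [1], its base window satisfies

$$|\hat g(\Omega)|=\frac{2\,|\sin(F\Omega/2-\pi(N-1)/2)|}{\Delta(\Omega)},\qquad \Delta(\Omega)=\prod_{\nu=-(N-1)/2}^{(N-1)/2}2\Bigl|\sin\Bigl(\frac\Omega2-\frac{\pi\nu}F\Bigr)\Bigr| .$$

Put $s_j=\prod_{k=1}^j2\sin(\pi k/F)$. Pairing the factors $\pm\nu$ shows that $\Delta$ increases on $[\theta_*,\pi]$. We have $\Delta(\theta_*)=s_N$ and $\Delta(\theta_*+\pi/F)=e^{o(N)}s_N$. The numerator equals $2$ at $\theta_*+\pi/F$. Thus

$$\max_{[\theta_*,\pi]}|\hat g|=e^{o(N)}/s_N .$$

The nonzero node values of $|\hat g|$ are $F/(s_js_{N-1-j})$ for $0\le j<N$. The central one is largest, so $Z=e^{o(N)}s_{\lfloor N/2\rfloor}^{-4}$. By (5.2) and Riemann sums, the rate is

$$2\int_0^1\ln\Bigl(2\sin\frac{\pi u}M\Bigr)du-4\int_0^{1/2}\ln\Bigl(2\sin\frac{\pi u}M\Bigr)du=2\int_0^1\ln\Bigl(2\cos\frac{\pi u}{2M}\Bigr)du .$$

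This proves Result 2(c).

*Remark.* Repp designed his window for a steep power-law decay far from the main lobe. The rate above measures the highest sidelobe, which he did not set out to minimize.

## 6 Summary and outlook

For fixed $M$ and $N\to\infty$, the best peak and leakage of a power-complementary window are given by Result 1. For the edge $2\pi/M$, the rates of the peak, in dB per unit of $N$, are as follows.

| Class of windows | $M=3$ | $M=4$ | $M=8$ | $M\to\infty$ |
|---|---|---|---|---|
| Unconstrained (Dolph–Chebyshev) | 34.32 | 30.62 | 28.02 | 27.29 |
| (1.1), or all of (1.1)–(1.3) | 15.31 | 14.31 | 13.76 | 13.64 |
| Superposition (1.4), best base window | 14.31 | 14.01 | 13.73 | 13.64 |
| Window of [1] | 5.61 | 5.79 | 5.96 | 6.02 |

For large $M$, power complementarity halves the rate, and the other two properties do not reduce it further. Changing only the base window in Repp's superposition more than doubles the rate of his window.

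The last column is the limit of the rates. The error terms in Result 1 have not been shown to be uniform in $M$, so the result is not a design formula for large $M$ and small $N$. Such uniformity remains open. So do the exact constant under (1.3) and the effect of (1.2) when $\Omega_s>2\pi/M$.

## Appendix

### A.1 On the quotient $R$

The products of the positive elements of $\Lambda$ and $\Lambda_\circ$ are, by Stirling's formula,

$$\frac{F!}{M^NN!}\sim\sqrt M\,(F/e)^m,\qquad \frac{\Gamma(m+\frac12)}{\sqrt\pi\,\beta^m}\sim\sqrt2\,(F/e)^m .$$

Hence $R(0)\to2/M$.

For $-N\le j<N$, each set has $M-1$ points in $(jM,(j+1)M)$, placed symmetrically about $c_j=(j+\frac12)M$. The pattern does not depend on $j$. Thus $R(s)=\prod_j\varrho(s-c_j)$, where $\varrho$ is a fixed even rational function with $\varrho(\infty)=1$. Its zeros and poles lie in $(-M/2,M/2)$. For a constant $c$ and $|z|\ge M$,

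$$\ln\varrho(z)=c\Bigl(\frac1{z-M/2}-\frac1{z+M/2}\Bigr)+O(|z|^{-4}).$$

The main terms telescope when summed over $j$. If $s$ has distance $Y\ge M$ from $[-F,F]$, we obtain

$$|R(s)^{\pm1}-1|\le K\bigl(|s-F|^{-1}+|s+F|^{-1}+Y^{-3}\bigr).\tag{A.1}$$

Let $\mathcal C_Y$ be the positively oriented curve at distance $Y$ from $[-F,F]$. Then

$$\kappa(v)=\frac1{2\pi}\oint_{\mathcal C_Y}(R(s)-1)\,e^{isv}\,ds .\tag{A.2}$$

For $|v|\le\pi$ take $Y=\max(M,\min(F,1/|v|))$. The exponential is bounded and the curve has length $O(F)$. So (A.1) gives $|\kappa(v)|\le K(\ln F+F/Y^3)$, which proves (2.3).

### A.2 On the oscillatory integrals

Insert (A.2) with $Y=M$ into (2.4). The inner integral is

$$\int_{\varphi_1}^{\varphi_2}a\,e^{i\Theta}d\varphi,\qquad\Theta=jm\varphi+s\,(t_0-t(\varphi)).$$

Fix $\eta>0$ with $(1+\eta)\sin\tau<1$. By (2.1) and $\beta F=m$, we have $|\Theta'|\ge m/K$ whenever $|s|\le(1+\eta)F$. For large $N$ this disc contains $\mathcal C_M$. On $\mathcal C_M$, $e^{i\Theta}$ is bounded and $\Theta'',\Theta'''=O(m)$. Two integrations by parts give

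$$\int_{\varphi_1}^{\varphi_2}a\,e^{i\Theta}d\varphi=\Bigl[\frac{a\,e^{i\Theta}}{i\Theta'}\Bigr]_{\varphi_1}^{\varphi_2}+O(m^{-2}).$$

The remainder contributes $O(F/m^2)=O(1/m)$ to the contour integral. A boundary term vanishes if $a=0$. If instead $t(\varphi)=t_0$, it contributes a bounded multiple of

$$\oint\frac{R(s)-1}{jm-s\,t'(\varphi)}\,ds .$$

Expand the contour to $|s|=(1+\eta)F$, which crosses no pole. There $R-1=O(1/F)$ by (A.1), so this integral is $O(1/m)$ as well. The same proof with $1/R$ applies to $\kappa^*$.

### A.3 On two fixed approximations

**The polynomial $B$.** Let $W$ be continuous, positive and even on the circle, and let $\varepsilon>0$. We need a real polynomial $B$ without zeros in $|w|\le1$ such that

$$B(r)=\mathcal G(W),\qquad e^{-\varepsilon}W\le|B|\le e^\varepsilon W\quad\text{on }|w|=1 .$$

Approximate $\ln W$ uniformly by the real part of a real polynomial $p$, and take a long Taylor section of $e^p$. By Poisson's formula, its value at $r$ is close to $\mathcal G(W)$. Rescaling makes the two equal.

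**The polynomial $E$.** Let $E_0(\Omega)$ be continuous and even, and equal to $W+\frac52\varepsilon$ on the stopband. Since $\Omega_s>\pi/M$, there is an even trapezoid $\chi$ that vanishes on the stopband and satisfies $\sum_\mu\chi(\Omega+2\pi\mu/M)=1$. The function

$$E_0(\Omega)-\chi(\Omega)\sum_{\mu=0}^{M-1}E_0(\Omega+2\pi\mu/M)$$

agrees with $E_0$ on the stopband, and its $M$ translates sum to zero. It therefore has no frequency divisible by $M$. A Fejér mean of sufficiently high order is the polynomial $E$ used in Section 3.3.
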